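\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Smart Meter Privacy from Second-Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user hides an energy consumption process with a battery whose capacity $\beta$ is at least the peak consumption $\alpha$. Charging policies may be non-causal. The only statistics available are the mean profile and a bound $V(\ell)$ on the variance of the energy consumed in $\ell$ consecutive slots. For every $V$ satisfying mild regularity conditions, the worst-case information leakage rate is determined up to absolute constants, and one policy attains this order for all $V$. When $V(\ell)\sim\sigma^2\ell$ and $\alpha$ is fixed, the rate is shown to be $(1+o(1))\sigma^2\ln^3\beta/(6\pi^2\beta^2)$ nats as $\beta\to\infty$. In the binary case this value, with $\sigma^2=1/4$, is reached by pairwise independent fair bits, whereas independent bits leak only $O(\beta^{-2})$.
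\end{abstract}

\section{Introduction}

Smart meters give the utility provider (UP) the detailed readings needed to operate a modern grid. The same readings reveal which appliances are used and when \cite{hart}. A rechargeable battery offers some protection without falsifying any reading, because it separates the energy requested from the energy consumed \cite{survey}.

The protection is commonly measured by the mutual information rate between consumption and requests \cite{vk}. Li, Khisti and Mahajan \cite{lkm} found the optimal causal policy for independent and identically distributed (i.i.d.) consumption, and a dynamic program for Markov consumption. Arrieta and Esnaola \cite{ae} dispensed with such models. Using the trapdoor channel of Ahlswede and Kaspi \cite{ak}, they gave a non-causal policy that leaks at most $1/\lfloor(\beta+1)/\alpha\rfloor$ bits per slot for every process. They showed that this is tight for integer ratios, and they refined the bound when the average consumption is known. Arrieta, Esnaola and Effros \cite{aee} improved the rate to $\alpha/(\beta+1)$ and included energy prices.

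For a fixed average in $(0,\alpha)$ these universal guarantees decay as $1/\beta$, while independent consumption can be hidden at rate $O(1/\beta^2)$. The difference is due to memory, which the peak and the average do not describe. The simplest measurable description of memory is the variance of the energy consumed over windows of each length. We determine how much privacy this description guarantees in the model of \cite{ae}, with no stationarity, mixing or Gaussian assumption.

For $\beta\ge\alpha$ and every variance profile $V$ in the sense of Definition~\ref{def:V}, Theorems~\ref{th:up} and~\ref{th:low} give the worst-case leakage up to absolute constants. For $V(\ell)=\sigma^2\ell^p$ the answer changes form at $p=1$, the case of short memory. There, for fixed $\alpha$ and $\beta\to\infty$, Theorems~\ref{th:sharpup} and~\ref{th:sharplow} give the exact asymptotic value
\[
\frac{\sigma^2\ln^3\beta}{6\pi^2\beta^2}.
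\]
Theorem~\ref{th:pair} shows that in the binary case the worst process can be taken to be pairwise independent. Hence an i.i.d.\ model that fits all pairwise statistics exactly can underestimate the leakage by an unbounded factor.

The problem is one of covering paths in the uniform norm. It is related to the metric entropy of Lipschitz and Besov classes \cite{kt,et} and to the coding of fractional Brownian motion \cite{ds}. Theorem~\ref{th:up} combines adaptive tree approximation \cite{bs,cddd} with Rademacher--Menshov chaining \cite{ks}. Logarithmic pulses like those of Section~\ref{sec:short} go back to Menshov \cite{ks}, and Narayanan \cite{nar} used them to show that pairwise independent walks can have unusually large maxima. Here the object is instead the information carried by the timing of such excursions. The exact constant requires an optimal mixture of pulse widths, and a policy that hides every excursion smaller than the whole battery.

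Logarithms are natural and vectors are written in bold. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\Delta_\ell g=g(\cdot+\ell)-g$.

\section{Battery System Model}

In slot $i=0,\dots,n-1$ the user consumes $X_i\in\{0,\dots,\alpha\}$ and requests $Y_i\in\{0,\dots,\gamma\}$ from the UP, where $\gamma\ge\alpha\ge1$. The battery has integer capacity $\beta$, and we assume $\beta\ge\alpha$ throughout. Starting from $s_0\in\{0,\dots,\beta\}$, its state is
\[
S_t=s_0+\sum_{i<t}(Y_i-X_i).
\]

\begin{definition}
A request sequence is \emph{stable} for a consumption sequence $\xv$ if $0\le S_t\le\beta$ for all $t\le n$. A \emph{stable policy} $P$ assigns to each $\xv$, possibly at random, a stable request sequence. Its \emph{information leakage rate} is
\[
L_\beta(X^n,P)=\tfrac1n\,\mathsf I(X^n;Y^n).
\]
\end{definition}

As in \cite{ae}, a policy may depend on the whole of $\xv$.

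\begin{definition}\label{def:V}
A \emph{variance profile} is a function $V$ on the positive integers such that $V(\ell)$ is nondecreasing, $V(\ell)/\ell^2$ is nonincreasing, and $1/2\le V(1)\le\alpha^2$. A process is \emph{$V$-constrained} if
\[
\Var(X_t+\dots+X_{t+\ell-1})\le V(\ell)\quad\text{for all }t,\ell .
\]
The \emph{worst-case leakage rate} is
\[
L^*_\beta(V)=\sup_{X}\ \limsup_{n\to\infty}\ \min_{P}L_\beta(X^n,P),
\]
where $X$ ranges over $V$-constrained processes and $P$ over stable policies.
\end{definition}

The conditions on $V$ are mild. If $v(k)$ is the supremum of the variances of a process over windows of length $k$, then the process is constrained by the profile
\[
V(\ell)=\max\Big\{\tfrac12,\ \sup_k v(k)\min(1,\ell^2/k^2)\Big\}.
\]
Moreover, $V(\ell)/\ell\to\sigma^2$ whenever $v(k)/k\to\sigma^2>0$.

\subsection{Equivalence with a covering problem}

Let $A_t(\xv)=\sum_{i<t}x_i$ and $d(\xv,\xv')=\max_{t\le n}|A_t(\xv)-A_t(\xv')|$. The following fact is from \cite[Lemma 1]{aee}.

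\begin{lemma}\label{lem:share}
A nonempty set of consumption sequences has a common stable request if and only if its $d$-diameter is at most $\beta$.
\end{lemma}

\begin{IEEEproof}
Under a common request the battery states differ by $|A_t(\xv)-A_t(\xv')|$, which gives necessity. Conversely, let the cumulative request be $\max\{0,\max_{\xv'}A_t(\xv')-s_0\}$, where $\xv'$ ranges over the set. Its increments lie in $\{0,\dots,\alpha\}$, and the resulting state $\max\{s_0,\max_{\xv'}A_t(\xv')\}-A_t(\xv)$ lies in $[0,\beta]$.
\end{IEEEproof}

Call a function of $\xv$ a \emph{label} if sequences on which it agrees are within distance $\beta$. By Lemma~\ref{lem:share}, a label defines a deterministic stable policy for which $\mathsf I(X^n;Y^n)$ is at most the entropy of the label.

Our labels use the mean profile $\bar\xv=\E X^n$ through the centred path $W_t=A_t(\xv)-A_t(\bar\xv)$. We set $W_t=0$ for $t<0$ and $W_t=W_n$ for $t>n$. For a $V$-constrained process,
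\begin{equation}\label{eq:W}
|W_{t+1}-W_t|\le\alpha,\qquad \E(W_{t+\ell}-W_t)^2\le V(\ell).
\end{equation}

\section{Privacy With A Variance Constraint}

Put $\tau=\lceil\beta/(8\alpha)\rceil$ and, for $j\ge0$,
\[
\ell_j=2^j\tau,\qquad a_j=\sqrt{V(\ell_j)/\ell_j},\qquad G_j=\sum_{i=0}^j a_i .
\]
This section shows that $c\,\Psi_\beta(V)\le L_\beta^*(V)\le C\,\Psi_\beta(V)$, where
\begin{equation}
\Psi_\beta(V)=\sum_{j\ge0}\min\Big\{\frac1{\ell_j},\frac{G_j^2}{\beta^2}\Big\}.
\end{equation}

\subsection{Upper bound on the information leakage rate}

The policy replaces the fixed blocks of \cite{ae} by blocks adapted to the path.

\begin{theorem}\label{th:up}
Let $\beta\ge\alpha$. For every $n$ and every mean profile $\bar\xv$ there is a deterministic stable policy $P^*$ such that, for every variance profile $V$ and every $V$-constrained process with mean $\bar\xv$,
\[
L_\beta(X^n,P^*)\le444\,\Psi_\beta(V)+7/n .
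\]
\end{theorem}

\begin{IEEEproof}
Let $K\ge0$ be least with $\ell_K>n$. The cells of level $j\le K$ are the integer intervals $[k\ell_j,(k+1)\ell_j)\subseteq[0,\ell_K)$. For a cell $I$ with first point $r$, put
\[
D_I=\max_{t\in I\cap\tau\mathbb Z}|W_t-W_r|,
\]
and call $I$ \emph{rough} if $D_I>\beta/8$. No cell of level $0$ is rough. Starting from $[0,\ell_K)$, halve rough cells until none remains. This produces a binary tree with $M$ leaves. On each leaf,
\[
|W_t-W_r|\le\beta/8+\alpha(\tau-1)\le\beta/4 .
\]

Record the tree and the integer $\lfloor2W_r/\beta\rfloor$ for each leaf. Two paths with the same record differ by at most $\beta/4+\beta/2+\beta/4$, so the record is a label. The first recorded integer is $0$. Between the first points of consecutive leaves $W$ changes by at most $\beta/4+\alpha\le5\beta/4$, so consecutive integers differ by at most $3$. One bit per node and three bits per leaf therefore give a prefix-free description of at most $5M$ bits. Hence $\mathsf I(X^n;Y^n)\le5\ln2\cdot\E M$.

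Let $R_j$ count the rough cells of level $j$, so that $M\le2+\sum_{j<K}R_j$. For $j<K$, at most $2n/\ell_j$ cells of level $j$ start before time $n$, and only these can be rough. For a cell $I'$ of level $i$ with first point $r'$, let $\delta_{I'}=W_{r'+\ell_i}-W_{r'}$. If $I$ has level $j$, the binary expansion of $(t-r)/\tau$ gives
\[
D_I\le\sum_{i<j}\Big(\sum_{I'\subset I\text{ of level }i}\delta_{I'}^2\Big)^{1/2}.
\]
By Minkowski's inequality and (\ref{eq:W}),
\[
\Big(\E\!\!\sum_{I\text{ of level }j}\!\!D_I^2\Big)^{1/2}\le\sum_{i<j}\Big(\frac{2nV(\ell_i)}{\ell_i}\Big)^{1/2}\le\sqrt{2n}\,G_j .
\]
Thus $\E R_j\le128n\min\{1/\ell_j,G_j^2/\beta^2\}$, and $\E M\le2+128n\Psi_\beta(V)$.
\end{IEEEproof}

If the $X_i$ are independent, then $\E(W_{t+\ell}-W_t)^4\le3\alpha^4\ell^2$. The same argument with fourth powers gives $\E R_j\le Cn\min\{1/\ell_j,\alpha^4\ell_j/\beta^4\}$. Summing over $j$ shows that independent consumption satisfies
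\begin{equation}\label{eq:indep}
L_\beta(X^n,P^*)\le C\alpha^2/\beta^2+7/n .
\end{equation}

\subsection{Tightness of the upper bound}

The extremal processes contain rare excursions that the battery cannot absorb. Put $N=\beta+1$. A \emph{pulse of radius $w$} is an $(\alpha/2)$-Lipschitz function on $\mathbb R$ that vanishes outside $(-w,w)$ and equals $N$ on $[-1/2,1/2]$.

\begin{lemma}\label{lem:pulse}
Let $F>0$, let $(g_u)$ be a measurable family of pulses with radii $w_u\le F/2$, and let $r$ be a measure on the indices with total mass at most $1/F$. There is a stationary consumption process $\hat X$ with mean $\alpha/2$ such that
\begin{equation}\label{eq:pvar}
\Var\Big(\sum_{i<\ell}\hat X_i\Big)\le\frac14+\int\|\Delta_\ell g_u\|_2^2\,r(du)
\end{equation}
for all $\ell$, and every stable policy satisfies
\begin{equation}\label{eq:pleak}
L_\beta(\hat X^n,P)\ge\Big(1-\frac{2F}n\Big)\!\int\!\ln\Big(2\Big\lfloor\frac F{2w_u}\Big\rfloor\Big)r(du).
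\end{equation}
\end{lemma}

\begin{IEEEproof}
Divide $\mathbb R$ into frames of length $F$ with a uniform random offset. Independently, each frame receives a type $u$ with probability $F\,r(du)$ and is otherwise empty. In a frame of type $u$, fix $\lfloor F/(2w_u)\rfloor$ disjoint intervals of length $2w_u$, choose one uniformly, and place $\pm g_u$ on it with a fair sign. The sum $Z$ of these pulses is stationary, centred and $(\alpha/2)$-Lipschitz. The signs cancel all cross terms, so averaging over the offset shows that $\E(Z(\ell)-Z(0))^2$ equals the integral in (\ref{eq:pvar}).

Let $D$ be independent of $Z$ and uniform on $[0,1)$. Put $Q(t)=\alpha t/2+Z(t)+D$ and
\[
\hat X_t=\lfloor Q(t+1)\rfloor-\lfloor Q(t)\rfloor\in\{0,\dots,\alpha\}.
\]
The fractional part of $Q(t)$ is uniform and independent of $Z$, so $\hat X$ is stationary. Given $Z$, a window sum of $\hat X$ is an unbiased rounding of the increment of $Q$ to a neighbouring integer. Its conditional variance is at most $1/4$, which gives (\ref{eq:pvar}).

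Let $\Xi$ list the positions and signs in the frames contained in $[0,n]$, and let $\Theta$ collect all the other randomness. Then $\Theta$ determines $Q(0)$. Fix $\Theta$ and two values of $\Xi$ that differ in some frame. At an integer time on the plateau of the first pulse in that frame, the two cumulative consumptions differ by $N$ or $2N$. By Lemma~\ref{lem:share}, $\Xi$ is a function of $(Y^n,\Theta)$. Therefore
\[
\mathsf I(\hat X^n;Y^n)\ge\mathsf I(\Xi;Y^n\mid\Theta)=H(\Xi\mid\Theta).
\]
At least $n/F-2$ frames lie in $[0,n]$, and (\ref{eq:pleak}) follows.
\end{IEEEproof}

\begin{theorem}\label{th:low}
Let $\beta\ge\alpha$ and let $V$ be a variance profile. There is a stationary $V$-constrained process $\hat X$ with mean $\alpha/2$ such that
\[
\liminf_{n\to\infty}\min_PL_\beta(\hat X^n,P)\ge c\,\Psi_\beta(V).
\]
\end{theorem}

\begin{IEEEproof}
Let $J$ be least with $G_J^2\ell_J\ge\beta^2$. If $J=0$, then $G_0^2\ell_0=V(\tau)\le\alpha^2\tau^2\le2\beta^2$. If $J\ge1$, then $a_J\le\sqrt2a_{J-1}$, so $G_J\le(1+\sqrt2)G_{J-1}$. Since also $\sum_{j\ge J}1/\ell_j=2/\ell_J$, in both cases
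\begin{equation}\label{eq:J}
G_J^2\ell_J\le12\beta^2,\qquad\Psi_\beta(V)\le\frac2{\beta^2}\sum_{j\le J}G_j^2 .
\end{equation}

\emph{Dominant scales.} We first discard some scales by the frequency-envelope device of harmonic analysis. All indices below lie in $\{0,\dots,J\}$. Call $i$ \emph{dominant} if $a_k\le2^{|k-i|/4}a_i$ for all $k$. Let $\tilde a_i=a_i$ for dominant $i$ and $\tilde a_i=0$ otherwise, and put $\tilde G_j=\sum_{i\le j}\tilde a_i$.

For each $k$, any maximizer $i$ of $2^{-|k-i|/4}a_i$ is dominant, by the triangle inequality. Hence $a_k\le\sum_i2^{-|k-i|/4}\tilde a_i$. Summing over $k\le j$ gives $G_j\le C\sum_{i\ge j}2^{-(i-j)/4}\tilde G_i$, and Young's convolution inequality yields
\begin{equation}\label{eq:young}
\sum_jG_j^2\le C\sum_j\tilde G_j^2 .
\end{equation}
We also have, for every $\ell\ge1$,
\begin{equation}\label{eq:geom}
\sum_i\tilde a_i^2\min\{\ell_i,\ell^2/\ell_i\}\le CV(\ell).
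\end{equation}
Indeed, if $k$ is the largest dominant index with $\ell_k\le\ell$, the term with index $i\le k$ is at most $2^{-(k-i)/2}V(\ell_k)$. If $k'$ is the smallest dominant index with $\ell_{k'}>\ell$, the term with index $i\ge k'$ is at most $2^{-(i-k')/2}\ell^2V(\ell_{k'})/\ell_{k'}^2$. Both $V(\ell_k)$ and $\ell^2V(\ell_{k'})/\ell_{k'}^2$ are at most $V(\ell)$.

\emph{The pulses.} Let $v_j=\tilde G_j^2-\tilde G_{j-1}^2$, with $\tilde G_{-1}=0$, and let
\[
\Lambda_i(t)=\min\{1,(2-|t|/(32\ell_i))^+\}.
\]
For a small absolute constant $\kappa$ and each dominant $j$, set
\[
g_j=\sum_{i\le j}b_{ij}\Lambda_i,\qquad b_{ij}=\frac{Nv_i}{\tilde G_j^2},\qquad r_j=\frac{\kappa v_j}{\beta^2}.
\]
Since $\sum_{i\le j}b_{ij}=N\le16\alpha\tau$, the function $g_j$ is a pulse of radius $64\ell_j$. Take $F=128\ell_J$. By (\ref{eq:J}), $F\sum_jr_j\le1536\kappa\le1$, so Lemma~\ref{lem:pulse} applies.

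\emph{The variance.} Split $g_j=f_1+f_2$, where $f_1$ contains the terms with $\ell_i\le\ell$. The bound $\langle\Lambda_i,\Lambda_k\rangle\le128\cdot2^{-|i-k|/2}\sqrt{\ell_i\ell_k}$ controls $\|\Delta_\ell f_1\|_2\le2\|f_1\|_2$. The derivatives $\Lambda_i'$ have essentially disjoint supports, which controls $\|\Delta_\ell f_2\|_2\le\ell\|f_2'\|_2$. Together they give
\[
\|\Delta_\ell g_j\|_2^2\le C\sum_{i\le j}b_{ij}^2\min\{\ell_i,\ell^2/\ell_i\}.
\]
For dominant $i$ and $j>i$ we have $v_j/\tilde G_j^4\le\tilde G_{j-1}^{-2}-\tilde G_j^{-2}$, so $\sum_{j\ge i}v_j/\tilde G_j^4\le2/\tilde G_i^2$. As $v_i\le2\tilde a_i\tilde G_i$ and $N\le2\beta$,
\[
\sum_{j\ge i}r_jb_{ij}^2\le32\kappa\tilde a_i^2 .
\]
By (\ref{eq:geom}), the right side of (\ref{eq:pvar}) is at most $1/4+C\kappa V(\ell)$. This is at most $V(\ell)$ for small $\kappa$, because $V\ge1/2$.

\emph{The leakage.} The integral in (\ref{eq:pleak}) equals
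\[
\sum_jr_j(J-j+1)\ln2=\frac{\kappa\ln2}{\beta^2}\sum_j\tilde G_j^2 ,
\]
and (\ref{eq:J}) and (\ref{eq:young}) complete the proof.
\end{IEEEproof}

\begin{corollary}
Fix $\alpha$, $\sigma^2\in[1/2,\alpha^2]$ and $p\in[0,2]$, and let $V(\ell)=\sigma^2\ell^p$. As $\beta\to\infty$,
\[
L^*_\beta(V)=\begin{cases}\Theta(\beta^{-2/p}),&p>1,\\ \Theta(\beta^{-2}\ln^3\beta),&p=1,\\ \Theta(\beta^{p-3}\ln\beta),&p<1.\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
In the three cases $G_j^2$ has order $\ell_j^{p-1}$, $(j+1)^2$ and $\beta^{p-1}$. In the first, the terms of $\Psi_\beta(V)$ decay geometrically away from $\ell_j=\Theta(\beta^{2/p})$. In the other two, $G_j^2/\beta^2$ is the smaller entry for the first $\Theta(\ln\beta)$ indices, and the remaining terms form a geometric tail.
\end{IEEEproof}

The profile $V(\ell)=\alpha^2\ell^2$ admits every process and recovers the $1/\beta$ law of \cite{ae}.

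\section{Privacy With Short Memory}\label{sec:short}

We now fix $\alpha$ and a variance profile with $V(\ell)/\ell\to\sigma^2\in(0,\infty)$. Such a profile exists for every stationary process whose autocovariances are absolutely summable with positive sum $\sigma^2$. We prove that, as $\beta\to\infty$,
\begin{equation}\label{eq:main}
L^*_\beta(V)=(1+o(1))\,\frac{\sigma^2\ln^3\beta}{6\pi^2\beta^2}.
\end{equation}

Both directions use the weight $\rho_0(y)=\min\{1/4,(1-y)^2\}$. It satisfies
\begin{equation}\label{eq:rho}
\int_0^1\rho_0=\frac16,\qquad\int_0^u\frac{dy}{\rho_0(y)}\le\frac1{1-u}\quad(0\le u<1),
\end{equation}
with equality for $u\ge1/2$. They also use the identity
\begin{equation}\label{eq:pi}
\int_{\mathbb R}\frac{\ln^2|z|}{(1-z)^2}dz=2\int_{-1}^1\frac{\ln^2|z|}{(1-z)^2}dz=\pi^2 .
\end{equation}
The first equality is the substitution $z\mapsto1/z$. For the second, termwise integration gives $\pi^2/3$ on $(0,1)$ and $\pi^2/6$ on $(-1,0)$.

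\subsection{Upper bound on the information leakage rate}

\begin{theorem}\label{th:sharpup}
Fix $\alpha$, $\epsilon_0>0$ and a variance profile with $V(\ell)/\ell\to\sigma^2\in(0,\infty)$. For all sufficiently large $\beta$, every $n$ and every mean profile $\bar\xv$, there is a deterministic stable policy $P^*$ such that every $V$-constrained process with mean $\bar\xv$ satisfies
\[
L_\beta(X^n,P^*)\le(1+\epsilon_0)\frac{\sigma^2\ln^3\beta}{6\pi^2\beta^2}+\frac{B\ln(2n)}n ,
\]
where $B$ depends only on $\alpha$, $\beta$, $V$ and $\epsilon_0$.
\end{theorem}

The label will locate the excursions that rise almost $\beta$ above or below a local average. Smaller excursions are concealed among random decoys. This resembles a Bloomier filter \cite{bloomier}, which returns correct values on a set of keys without identifying the keys.

Fix $\epsilon\in(0,1/10)$. The first ingredient is a standard random codebook argument; compare \cite{kz}.

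\begin{lemma}\label{lem:code}
Let $\mu$ be a probability measure on a countable set. Assign to each $\xv$ a set $\Omega(\xv)$ of positive measure, so that $\Omega(\xv)\cap\Omega(\xv')\ne\emptyset$ implies $d(\xv,\xv')\le\beta$. Then there is a label whose entropy, for every law of $X^n$, is at most
\[
(1+\epsilon)\,\E\ln\frac1{\mu(\Omega(X^n))}+O_{\alpha,\epsilon}(\ln 2n).
\]
\end{lemma}

\begin{IEEEproof}
Draw $\omega_1,\omega_2,\dots$ independently from $\mu$, and let $k(\xv)$ be the first index with $\omega_k\in\Omega(\xv)$. This is a label. With $b=1+n\ln(\alpha+1)$, the event $k(\xv)>2b/\mu(\Omega(\xv))$ has probability at most $e^{-b}$. By the union bound, some realization avoids it for all $\xv$. Comparison with the law proportional to $k^{-1-\epsilon}$ gives $H(k)\le(1+\epsilon)\E\ln k+\ln\sum_{k\ge1}k^{-1-\epsilon}$.
\end{IEEEproof}

The second ingredient measures the cost of an excursion. Put
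\[
h=\epsilon\beta/\alpha,\qquad J=\lceil\log_2\beta\rceil,\qquad U=J\ln2 .
\]
Extend $W$ to an $\alpha$-Lipschitz function on $\mathbb R$ by linear interpolation. In this section the cells of level $j\in\{0,\dots,J\}$ are the real intervals $[k2^jh,(k+1)2^jh)$. For a cell $I$ of level $j$, let $m_I$ be the average of $W$ on $I$, let $3I$ be the concentric half-open interval three times as long, and put
\[
\theta_I=\max\{1-j/J,\epsilon\}.
\]
Let $\rho=\rho_0+\epsilon$ on $[-\epsilon,1+\epsilon]$ and $\rho=0$ elsewhere. The \emph{energy} of $W$ on a set $T\subseteq\mathbb R$ is
\[
\En(T)=\iint_{\substack{s,t\in T\\ s<t}}\rho\Big(\frac1U\ln\frac{t-s}h\Big)\frac{(W(t)-W(s))^2}{(t-s)^2}\,ds\,dt .
\]

\begin{lemma}\label{lem:energy}
If $\beta$ is large enough in terms of $\epsilon$, then every cell $I$ of level $j\ge1$ satisfies
\[
\sup_{t\in I}|W(t)-m_I|\le2\epsilon\beta+\Big(\frac{(1+\epsilon)\,U\,\En(3I)}{\pi^2\theta_I}\Big)^{1/2}.
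\]
\end{lemma}

\begin{IEEEproof}
The argument bounds an effective resistance by exhibiting a flow. Translate so that the point of $I$ under consideration is $0$, and let $w=2^jh$. By (\ref{eq:pi}), we can choose $\delta=\delta(\epsilon)>0$ so that $R=\{z:\delta\le|z|\le1-\delta\}$ satisfies
\[
\lambda:=2\int_R\frac{\ln^2|z|}{(1-z)^2}dz>\frac{\pi^2}{1+\epsilon/2}.
\]
Define
\[
\Gamma=\int_R\int_{h\le|t|\le w}\big(W(t)-W(zt)\big)\frac{dt}{|t|}\,\frac{\ln(1/|z|)}{(1-z)^2}\,dz .
\]
The inner integral equals
\[
\int_{|z|w\le|t|\le w}W(t)\frac{dt}{|t|}-\int_{|z|h\le|t|\le h}W(t)\frac{dt}{|t|},
\]
and both ranges have mass $2\ln(1/|z|)$ under $dt/|t|$. Hence $\Gamma=\lambda(W_{\rm out}-W_{\rm in})$ for two weighted averages of $W$. The average $W_{\rm in}$ is over $[-h,h]$, so $|W_{\rm in}-W(0)|\le\epsilon\beta$. The average $W_{\rm out}$ is over $[-w,w]\subseteq3I$ and has density $O_\epsilon(1/w)$.

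Substitute $s=zt$, so that
\[
\frac{dt\,dz}{|t|(1-z)^2}=\frac{ds\,dt}{(t-s)^2}.
\]
Since $|s|<|t|$, each unordered pair occurs at most once. Also $\ln|t-s|=\ln|t|+O_\epsilon(1)$, and on $[-\epsilon,1+\epsilon]$ the weight $\rho$ is Lipschitz and at least $\epsilon$. The Cauchy--Schwarz inequality and (\ref{eq:rho}) therefore give, uniformly as $\beta\to\infty$,
\begin{align*}
\Gamma^2&\le(1+o(1))\,\En(3I)\,\lambda U\int_0^{j/J}\frac{dy}{\rho(y)}\\
&\le(1+o(1))\,\En(3I)\,\lambda U/\theta_I .
\end{align*}

Finally, $|W_{\rm out}-m_I|$ is at most an average of $|W(t)-W(s)|$ over $(3I)^2$ with density $O_\epsilon(w^{-2})$. Pairs with $|t-s|\le h$ contribute at most $\epsilon\beta$. The other pairs have $\rho\ge\epsilon$ and $|t-s|\le3w$, so by Cauchy--Schwarz they contribute $O_\epsilon(\sqrt{\En(3I)})$. Altogether, $|W(0)-m_I|$ is at most
\[
2\epsilon\beta+\Big(\sqrt{\frac{(1+o(1))U}{\lambda\theta_I}}+O_\epsilon(1)\Big)\sqrt{\En(3I)} .
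\]
The claim follows because $U/\theta_I\ge U\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sharpup}]
Constants in $O(\cdot)$ may depend on $\alpha$, $V$ and $\epsilon$. Call the level-$J$ cells that meet $[0,n]$ \emph{roots}, and consider only cells contained in roots. Put $n'=n+he^{2U}$. The roots have total length at most $n'$, so their number is $n_0=O(n'/\beta^2)$. Rounding the endpoints of an increment of $W$ to integers changes it by at most $2\alpha$. Thus, for large $\beta$, (\ref{eq:W}) implies
\begin{equation}\label{eq:incr}
\E(W(t)-W(s))^2\le(1+\epsilon)\sigma^2(t-s)
\end{equation}
whenever $t-s\ge\sqrt\beta$.

\emph{Step 1: large excursions.} Call a cell $I$ \emph{tall} if $\sup_I|W-m_I|>(1-5\epsilon)\beta$. No cell of level $0$ is tall. As in the Vitali covering lemma, inspect the tall cells in a fixed order of nondecreasing length, and \emph{mark} $I$ if $3I$ is disjoint from $3I'$ for every cell $I'$ already marked. Let $\mathcal M$ be the set of marked cells.

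The energy involves only distances between $he^{-\epsilon U}\ge\sqrt\beta$ and $he^{2U}$, and $W$ is constant on each side of $[0,n]$. By (\ref{eq:incr}) and (\ref{eq:rho}),
\[
\E\,\En(\mathbb R)\le(1+\epsilon)\big(\tfrac16+2\epsilon\big)\sigma^2n'U .
\]
By Lemma~\ref{lem:energy}, a marked cell satisfies
\[
\theta_I\le\frac{(1+\epsilon)U\En(3I)}{\pi^2(1-7\epsilon)^2\beta^2}.
\]
The intervals $3I$ with $I\in\mathcal M$ are disjoint, so
\begin{equation}\label{eq:marks}
\E\sum_{I\in\mathcal M}\theta_I\le(1+C\epsilon)\frac{\sigma^2n'U^2}{6\pi^2\beta^2}.
\end{equation}
Since $\theta_I\ge\epsilon$, this also gives $\E|\mathcal M|=O(n'J^2/\beta^2)$.

Let $\mathcal T$ consist of the cells $I$ for which $3I$ meets $3I'$ for some $I'\in\mathcal M$ with $|I'|\le|I|$. This set is determined by $\mathcal M$, contains every tall cell, and is closed under taking parents. It has at most $5|\mathcal M|$ cells on each level.

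\emph{Step 2: small excursions.} Write $\hat I$ for the parent of $I$. If $I$ is a root, let $\hat I$ be the preceding interval of the same length. Put $\delta_I=(m_I-m_{\hat I})/(\epsilon\beta)$. The difference $m_I-m_{\hat I}$ is an average, or half an average, of increments of $W$ at lag $|I|$. By (\ref{eq:incr}),
\begin{equation}\label{eq:delta}
\E\sum_I\delta_I^2=O(n'J/\beta^2).
\end{equation}

We select a set $\mathcal A$ of \emph{anchors}, working upwards through the levels. A non-root cell $I$ is an anchor if some cell $I'\subseteq I$ has $|m_{I'}-m_{\hat I}|>\epsilon\beta$ and no anchor $I''$ satisfies $I'\subseteq I''\subsetneq I$. All roots are anchors. Let $a(I)$ be the smallest anchor containing $I$. Then
\[
|m_I-m_{a(I)}|\le\epsilon\beta,
\]
since otherwise the half of $a(I)$ containing $I$ would be an anchor.

For a non-root anchor $I$ with witness $I'$, the chain of cells from $I'$ to $I$ has at most $J$ members. Their $\delta$ values sum to more than $1$ in absolute value, so their squares sum to more than $1/J$. Every member has $I$ as its smallest anchor, so different chains are disjoint. Therefore
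\begin{equation}\label{eq:anchors}
\E|\mathcal A|\le n_0+J\,\E\sum_I\delta_I^2=O(n'J^2/\beta^2).
\end{equation}

Put $q_I=\lfloor m_{a(I)}/(\epsilon\beta)\rfloor$ and $\xi_I=q_I-q_{\hat I}$, with $q=0$ on the interval preceding the first root. Then $\xi_I=0$ unless $I\in\mathcal A$, and
\begin{equation}\label{eq:q}
|m_I-\epsilon\beta q_I|\le2\epsilon\beta,\qquad|\xi_I|\le5+\delta_I^2 .
\end{equation}

\emph{Step 3: decoys.} Let $\mathcal K$ consist of the cells that contain an anchor, together with the children of cells in $\mathcal T$. It contains the roots, is closed under taking parents, and has size at most $(J+1)(|\mathcal A|+10|\mathcal M|)$. Define
\[
\Omega(\xv)=\{(\mathcal M,\eta):\eta_I=\xi_I\text{ for all }I\in\mathcal K\},
\]
where $\eta$ assigns an integer to every cell. The values outside $\mathcal K$ are the decoys.

Suppose $\Omega(\xv)$ and $\Omega(\xv')$ intersect, and use primes for the objects built from $\xv'$. Then $\mathcal T=\mathcal T'$ and $\xi=\xi'$ on $\mathcal K\cap\mathcal K'$. Summing along predecessors gives $q=q'$ on $\mathcal K\cap\mathcal K'$.

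Fix $t\in[0,n]$, and let $I$ be the smallest cell of $\mathcal K\cap\mathcal K'$ containing $t$. It is tall for neither path, since otherwise its children would lie in both sets. Let $I_0$ be the level-$0$ cell containing $t$. Either $I=I_0$, or the child of $I$ containing $t$ is missing from one of the two sets, say $\mathcal K$, and so contains no anchor of $\xv$. In both cases $q_{I_0}=q_I$. By (\ref{eq:q}),
\[
|W(t)-\epsilon\beta q_I|\le3\epsilon\beta,\qquad|W'(t)-\epsilon\beta q_I|\le(1-3\epsilon)\beta .
\]
Hence $d(\xv,\xv')\le\beta$, as Lemma~\ref{lem:code} requires.

\emph{Step 4: the cost.} Under $\mu$, let all coordinates be independent. A cell of level $j$ is marked with probability $2^{j-J-1}$. Each $\eta_I$ equals $0$ with probability $1-1/J$, and equals $k\ne0$ with probability $2^{-|k|-1}/J$. Using (\ref{eq:q}) and $-\ln(1-x)\le2x$ for $0\le x\le1/2$,
\begin{align*}
\ln\frac1{\mu(\Omega(\xv))}\le{}&U\sum_{I\in\mathcal M}\theta_I+|\mathcal M|+(J+1)n_0\\
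&+\frac{2|\mathcal K|}J+\sum_{I\in\mathcal A}(\ln J+6+\delta_I^2).
\end{align*}
By (\ref{eq:marks})--(\ref{eq:anchors}), the expectation is at most
\[
(1+C\epsilon)\frac{\sigma^2n'U^3}{6\pi^2\beta^2}+O\Big(\frac{n'J^2\ln J}{\beta^2}\Big).
\]
Since $U\sim\ln\beta$ and $n'-n$ does not depend on $n$, Lemma~\ref{lem:code} gives the theorem on taking $\epsilon$ small and then $\beta$ large.
\end{IEEEproof}

\subsection{Tightness of the upper bound}

\begin{theorem}\label{th:sharplow}
Fix $\alpha$ and a variance profile with $V(\ell)/\ell\to\sigma^2\in(0,\infty)$. There are stationary $V$-constrained processes $\hat X$, depending on $\beta$ and with mean $\alpha/2$, such that as $\beta\to\infty$
\[
\liminf_{n\to\infty}\min_PL_\beta(\hat X^n,P)\ge(1-o(1))\frac{\sigma^2\ln^3\beta}{6\pi^2\beta^2}.
\]
\end{theorem}

\begin{IEEEproof}
Fix $\epsilon\in(0,1/10)$. Now let $U=\ln\beta$ and $f(t)=\max\{0,\ln(|t|/\beta)\}$. For $u\in[1/2,1-\epsilon]$ and $y\ge0$, define
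\[
\phi_u(y)=(1-u)\int_{\min(y,u)}^u\frac{dz}{\rho_0(z)},\quad g_u(t)=N\phi_u\Big(\frac{f(t)}U\Big).
\]
By (\ref{eq:rho}), $\phi_u(0)=1$. Also $|\phi_u'|\le1/\epsilon$, so $|g_u'|\le N/(\epsilon U\beta)\to0$. For large $\beta$, therefore, $g_u$ is a pulse of radius $w_u=\beta^{1+u}$. Take
\[
F=\frac{\pi^2N^2}{(1-\epsilon)\sigma^2U^2},\qquad r(du)=\frac{4(1-u)}F\,du .
\]
The mass of $r$ is below $1/F$, and $w_u\le\beta^{2-\epsilon}\le F/2$ for large $\beta$. Thus Lemma~\ref{lem:pulse} applies.

Regard $\psi(y)=(\phi_u'(y))_u$ as a vector in $L^2(4(1-u)du)$. It vanishes for $y\ge1$, and for $y<1$
\begin{equation}\label{eq:speed}
\|\psi(y)\|^2\le\frac1{\rho_0(y)^2}\int_{\max(y,1/2)}^14(1-u)^3du=1 .
\end{equation}
So $y\mapsto(\phi_u(y))_u$ is $1$-Lipschitz in this space, and
\[
\int\|\Delta_\ell g_u\|_2^2\,r(du)\le\frac{(1-\epsilon)\sigma^2}{\pi^2}\|\Delta_\ell f\|_2^2 .
\]
The substitution $z=1+\ell/t$ and (\ref{eq:pi}) give
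\[
\|\Delta_\ell f\|_2^2\le\int_{\mathbb R}\ln^2|1+\ell/t|\,dt=\pi^2\ell .
\]
In addition, $\|\Delta_\ell f\|_2^2\le\ell^2\|f'\|_2^2=2\ell^2/\beta$. The variance in (\ref{eq:pvar}) is therefore at most
\[
\tfrac14+(1-\epsilon)\sigma^2\min\{\ell,\ell^2/\beta\}.
\]
This is at most $V(\ell)$ for all $\ell$ beyond a threshold that does not depend on $\beta$. Below the threshold it is at most $1/2$ once $\beta$ is large. Hence $\hat X$ is $V$-constrained.

The logarithm in (\ref{eq:pleak}) is $(1-u)U-O(\ln U)$, so the integral there equals
\[
\frac UF\Big(\int_{1/2}^{1-\epsilon}\!4(1-u)^2du-o(1)\Big)=\frac UF\Big(\frac16-\frac{4\epsilon^3}3-o(1)\Big).
\]
Letting $\epsilon\to0$ slowly completes the proof.
\end{IEEEproof}

This establishes (\ref{eq:main}). We finally show that for $\alpha=1$, the case of the trapdoor channel, the logarithms persist when all pairwise laws are exactly those of i.i.d.\ fair bits.

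\begin{theorem}\label{th:pair}
Let $\alpha=1$, and let $X$ range over stationary sequences of pairwise independent fair bits, not necessarily ergodic. As $\beta\to\infty$,
\[
\sup_X\limsup_{n\to\infty}\min_PL_\beta(X^n,P)=(1+o(1))\frac{\ln^3\beta}{24\pi^2\beta^2}.
\]
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{th:sharpup} with $V(\ell)=(\ell+1)/4$. For the lower bound, fix $\epsilon\in(0,1/10)$ and an even integer $M\ge8/\epsilon$. Take $g_u$, $F$ and $r$ from the preceding proof, with $\sigma^2=1/4$ and with the height increased to $N=\beta+1+4M$. Let $Z$ be the pulse train built from them in Lemma~\ref{lem:pulse}. For large $\beta$ it is $(1/4)$-Lipschitz.

\emph{The spectrum of $Z'$.} The signs are independent, so $Z'$ has spectral density $S(\omega)=\int|\widehat{g_u'}(\omega)|^2r(du)$. Explicitly,
\[
S(\omega)=\frac{1-\epsilon}{\pi^2}\Big\|\int_\beta^\infty\psi\Big(\frac{f(t)}U\Big)\frac{\sin\omega t}t\,dt\Big\|^2 .
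\]
Let $\omega>0$ and $b>1$. Each $\phi_u'$ has supremum and total variation at most $2/\epsilon$. Hence the ranges $\omega t<1/b$ and $\omega t>b$ contribute at most $C/(\epsilon b)$ to the norm, the second by integration by parts.

On the remaining range the argument of $\psi$ varies by at most $2\ln b/U$. The map $\psi$ is uniformly continuous on $[0,\infty)$, so it may be replaced there by a constant vector, with an error that vanishes uniformly in $\omega$ as $\beta\to\infty$. By (\ref{eq:speed}) that vector has norm at most $1$. Finally, $|\int_x^\infty s^{-1}\sin s\,ds|\le\pi/2$ for all $x\ge0$. Taking $b$ and then $\beta$ large gives $S\le1/4$ everywhere.

\emph{Conversion to bits.} Split the integers into blocks $[t_k,t_{k+1})$ of length $M$, with an independent uniform offset. With independent $D_k$ uniform on $[0,1)$, put $z_k=\lfloor Z(t_k)+D_k\rfloor$. Place $M/2+z_{k+1}-z_k\in[0,M]$ ones uniformly at random in block $k$. This defines a stationary sequence $X'$ of fair bits, whose cumulative sum is within $2M$ of $t/2+Z(t)-Z(0)$.

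Let $\mathbf e$ be a finitely supported real sequence. Given the offset, let $\bar{\mathbf e}$ be its blockwise average, with value $\bar e_{(k)}$ on block $k$. Then $\sum_te_t(X_t'-1/2)$ equals
\begin{align*}
&\sum_t(e_t-\bar e_t)X_t'+\int\bar e_{\lfloor t\rfloor}Z'(t)\,dt\\
&\qquad+\sum_k(\bar e_{(k-1)}-\bar e_{(k)})(z_k-Z(t_k)).
\end{align*}
The first term has mean zero given $Z$ and the $z_k$. Given $Z$, the errors $z_k-Z(t_k)$ are independent and centred, with variance at most $1/4$. The three terms are thus uncorrelated. Their second moments are at most $\frac M{4(M-1)}\|\mathbf e-\bar{\mathbf e}\|^2$, $\frac14\|\bar{\mathbf e}\|^2$ and $\frac1M\|\bar{\mathbf e}\|^2$, for a total of at most $\frac14(1+\epsilon/2)\|\mathbf e\|^2$. So $2X'-1$ has a spectral density $s_1\le1+\epsilon/2$ with respect to the uniform probability measure on $[-\pi,\pi]$.

\emph{Cancelling the correlations.} The function $s_2=(1-(1-\epsilon)s_1)/\epsilon$ has mean $1$ and is at least $1/2$. Draw $\omega$ with density $2s_2-1$ and an independent uniform phase $\varphi$. Given these, let the $X_t''$ be independent bits with $\E(2X_t''-1)=\cos(\omega t+\varphi)$. Then $X''$ is a stationary sequence of fair bits, and $2X''-1$ has spectral density $s_2$.

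Let $X=X'$ with probability $1-\epsilon$ and $X=X''$ otherwise. Then $2X-1$ has spectral density $1$, so the bits are uncorrelated and hence pairwise independent.

In the decoding argument of Lemma~\ref{lem:pulse}, add the choice between $X'$ and $X''$ to $\Theta$. When $X=X'$, different values of $\Xi$ give sequences at distance at least $N-4M>\beta$. So (\ref{eq:pleak}) holds with an extra factor $1-\epsilon$. Evaluating it as in Theorem~\ref{th:sharplow} and letting $\epsilon\to0$ gives the result.
\end{IEEEproof}

\section{Conclusion}

For non-causal policies and a battery no smaller than the peak consumption, a variance profile determines the worst-case information leakage rate up to absolute constants. A single policy that knows only the mean profile attains this order. For short memory the large-battery rate is asymptotically $\sigma^2\ln^3\beta/(6\pi^2\beta^2)$. By (\ref{eq:indep}) and Theorem~\ref{th:pair}, two binary processes with identical pairwise laws can differ in optimal leakage by a factor of order $\ln^3\beta$. We have not determined the corresponding constant for causal policies.

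\begin{thebibliography}{99}
\bibitem{hart} G. W. Hart, ``Nonintrusive appliance load monitoring,'' \emph{Proc. IEEE}, vol. 80, 1992.
\bibitem{survey} G. Giaconi, D. G\"und\"uz and H. V. Poor, ``Privacy-aware smart metering: Progress and challenges,'' arXiv:1802.01166.
\bibitem{vk} D. Varodayan and A. Khisti, ``Smart meter privacy using a rechargeable battery: Minimizing the rate of information leakage,'' in \emph{Proc. ICASSP}, 2011.
\bibitem{lkm} S. Li, A. Khisti and A. Mahajan, ``Information-theoretic privacy for smart metering systems with a rechargeable battery,'' arXiv:1510.07170.
\bibitem{ae} M. Arrieta and I. Esnaola, ``Smart meter privacy via the trapdoor channel,'' arXiv:1708.04429.
\bibitem{ak} R. Ahlswede and A. H. Kaspi, ``Optimal coding strategies for certain permuting channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
\bibitem{aee} M. Arrieta, I. Esnaola and M. Effros, ``Universal mutual information privacy guarantees for smart meters,'' arXiv:1905.00111.
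\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol. 14, 1959.
\bibitem{et} D. E. Edmunds and H. Triebel, \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge Univ. Press, 1996.
\bibitem{ds} S. Dereich and M. Scheutzow, ``High-resolution quantization and entropy coding for fractional Brownian motion,'' \emph{Electron. J. Probab.}, vol. 11, 2006.
\bibitem{bs} M. Sh. Birman and M. Z. Solomyak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Mat. Sb.}, vol. 73, 1967.
\bibitem{cddd} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore, ``Tree approximation and optimal encoding,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 11, 2001.
\bibitem{ks} B. S. Kashin and A. A. Saakyan, \emph{Orthogonal Series}. Amer. Math. Soc., 1989.
\bibitem{nar} S. Narayanan, ``Pairwise independent random walks can be slightly unbounded,'' arXiv:1807.04910.
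\bibitem{bloomier} B. Chazelle, J. Kilian, R. Rubinfeld and A. Tal, ``The Bloomier filter: An efficient data structure for static support lookup tables,'' in \emph{Proc. SODA}, 2004.
\bibitem{kz} I. Kontoyiannis and J. Zhang, ``Arbitrary source models and Bayesian codebooks in rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\end{thebibliography}
\end{document}
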